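# Delay differentiation with Poisson departures in a multi-class queue: a converse to Burke's theorem and the price of priority

Claude

*Autonomous unpublished manuscript*

**Abstract** We study which average delays a multi-class $M/G/1$ queue can provide when its departure streams must be independent Poisson processes. Policies are stationary and causal. They may preempt, idle, hold finished jobs, and use job sizes and unbounded memory. We first prove a converse to Burke's theorem: if the queue lengths have an exponential moment, then Poisson departures force the queue lengths to be independent of past departures. We deduce, assuming only finite mean job sizes, that every work-conserving policy with Poisson departures has the queue-length distribution of processor sharing. Quasi-reversible policies with finite mean unfinished work cannot give any class less delay than processor sharing. Priority is nevertheless possible. For deterministic job sizes, with sizes and class loads of constant order, we determine up to constant factors the delays achievable with Poisson departures and an exponential moment. At load $\rho$, the product of the smallest and the largest average delay is at least of order $(1-\rho)^{-2}$, and an explicit policy attains this tradeoff. The policy can keep all classes but one at bounded average delay as $\rho\to1$, and it yields feed-forward networks with product-form queue lengths.

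**Keywords** Multi-class queueing systems · Achievable region method · Burke's theorem · Quasi-reversibility · Priority scheduling · Product form

## 1 Introduction

We study how much a server can favor some job classes over others without disturbing the traffic that it sends downstream. For a queue in isolation, delay differentiation is well understood. The average delays of a nonpreemptive multi-class $M/G/1$ queue form, after scaling, the base of a polymatroid [5, 7]. Li and Neely [12] solve constrained convex optimization problems over this region by adaptive $c\mu$ rules. To use such guarantees at every queue along a route, one wants each queue to turn independent Poisson arrivals into independent Poisson departures. Processor sharing (PS) does so [10], but it favors no class. Strict priority favors classes, but it generally destroys the Poisson property. We ask how much of the achievable region survives when Poisson departures are imposed as a side constraint.

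We consider $N$ classes, a unit-rate server and load $\rho<1$, and study four problems:

1. Characterizing the policies that have Poisson departures.
2. Finding the delays of the work-conserving policies among them.
3. Finding the delays of quasi-reversible policies, which may idle. These are the standard components of product-form networks.
4. Finding the delays when neither work conservation nor quasi-reversibility is required.

For the first problem, we show that Poisson departures are equivalent to independence between the current queue lengths and past departures, provided the queue lengths have an exponential moment. No Markov, renewal or mixing assumption is needed. In the second problem the moment condition holds automatically, and the region collapses to the single delay vector of PS. In the third problem, with finite mean unfinished work, a class can be slowed down relative to PS but never sped up.

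These answers suggest that priority and Poisson departures are incompatible. The fourth problem shows that they are compatible, at a price that we determine up to constant factors. As an illustration, take two classes with deterministic sizes, with sizes and loads of constant order. Let $\bar W_n$ be the average delay of class $n$, and minimize $c_1\bar W_1+c_2\bar W_2$ with $c_1\ge c_2>0$. Our results give the following orders of magnitude.

| Policies allowed | Optimal cost |
|---|---|
| No constraint on departures | $c_1+c_2/(1-\rho)$ |
| Poisson departures, exponential moment | $c_1+\sqrt{c_1c_2}/(1-\rho)$ |
| Poisson departures, work conserving or quasi-reversible | $c_1/(1-\rho)$ |

Our negative results come from one identity. The likelihood ratio that changes the arrival rates and the one that changes the departure rates differ only by a factor involving the queue lengths. Our policy is built from virtual queues that switch between holding jobs and passing them through. The switches are triggered by the virtual queue's own past output, in a way that leaves the law of that output unchanged.

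In the literature, Burke [4] proves that the $M/M/1$ queue has Poisson departures whose past is independent of the queue length. Independence between the state and past departures underlies product-form networks [2, 10, 16], and is known to imply Poisson flows in Markovian systems [15, 17]. Converse results such as [6, 8] fix first-in-first-out (FIFO) service and characterize the service distribution. We fix arbitrary service distributions and let the policy vary. For exponential service, our third result can also be obtained from the usual partial balance equations. It is related to the balance characterization of insensitive networks [3] and has the form of the decomposition in [9]. Non-Poisson fixed points of priority queues are studied in [14]. Our policy uses the greedy shaper of network calculus [11], and our lower bound adapts the forward-backward idea of [13]. To our knowledge, the general converse, the result for all work-conserving policies, and the tradeoff in the fourth problem are new.

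The paper is organized as follows. Section 2 gives the model and Section 3 collects preliminary facts. Sections 4–7 treat the four problems. Section 8 contains the proofs of the main results.

## 2 Queueing model

Jobs of class $n\in\{1,\dots,N\}$ arrive as independent Poisson processes with rates $\lambda_n>0$. Job sizes are positive and independent, and those of class $n$ are distributed as $S_n$. Let
$$\rho_n=\lambda_n\mathbb E[S_n],\qquad \rho=\sum_n\rho_n<1,\qquad \epsilon=1-\rho .$$
The server has unit capacity, which it may split among jobs or leave unused. A job may depart at any time after its service is complete.

Let $A(s,t]$ and $D(s,t]$ be the vectors that count arrivals and departures of each class in $(s,t]$, and let $V(s,t]$ be the total work arriving in $(s,t]$. At time $t$, let $Q(t)$ be the vector of the numbers of jobs present, including finished jobs that are being held. Let $U(t)$ be the unfinished work and $b(t)\in[0,1]$ the capacity in use. Then
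$$Q(t)+D(s,t]=Q(s)+A(s,t], \tag{1}$$
$$U(t)=U(s)+V(s,t]-\int_s^t b(u)\,du. \tag{2}$$

A *policy* is an operation of the queue over $t\in\mathbb R$ with two properties.

- *Stationarity.* The above processes are finite and jointly stationary.
- *Causality.* They are adapted to a filtration $(\mathcal F_t)$ such that the arrivals after $t$, together with their sizes, are independent of $\mathcal F_t$.

Decisions may use the sizes of arrived jobs, all statistics of the queue, the entire past, and randomization. In particular, the stationary versions of the randomized priority policies that span the region in [12] are included.

*Delay* means the time from arrival to departure. By Little's law, the average delay of class $n$ is $\bar W_n=\mathbb E[Q_n(0)]/\lambda_n$. We write $|Q|=\sum_nQ_n$, and $\mathcal G_t\subseteq\mathcal F_t$ for the $\sigma$-field generated by the times and classes of the departures up to and including time $t$.

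**Definition 1** A policy is *Poisson-preserving* if its $N$ departure streams are independent Poisson processes with rates $\lambda_1,\dots,\lambda_N$. It is *light-tailed* if $\mathbb E[e^{\theta|Q(0)|}]<\infty$ for some $\theta>0$.

## 3 Preliminaries

For $z\in(0,\infty)^N$, write $z^x=\prod_nz_n^{x_n}$, $\rho(z)=\sum_n\rho_nz_n$ and $G(z)=\mathbb E[z^{Q(0)}]$. For $t\ge0$, define
$$L^A_t=z^{A(0,t]}e^{-t\sum_n\lambda_n(z_n-1)},\qquad L^D_t=z^{D(0,t]}e^{-t\sum_n\lambda_n(z_n-1)} .$$
The process $L^A$ is the usual Poisson likelihood ratio, and is an $(\mathcal F_t)$-martingale with $L^A_0=1$. Weighting by $L^A_t$ changes the arrival rates on $(0,t]$ to $\lambda_nz_n$, and preserves the size distributions and causality.

**Lemma 1** *Under every policy,*
$$z^{Q(0)}L^A_t=z^{Q(t)}L^D_t, \tag{3}$$
*and consequently*
$$\mathbb E\big[z^{Q(t)}L^D_t\mid\mathcal G_0\big]=\mathbb E\big[z^{Q(0)}\mid\mathcal G_0\big]. \tag{4}$$

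*Proof (Lemma 1)* Equation (3) is (1) in exponential form. Conditioning it on $\mathcal F_0$ and then on $\mathcal G_0$ gives (4). □

We abbreviate preemptive-resume last-in-first-out service as LIFO.

**Lemma 2 (Section 3.3 in [10])** *Consider a stationary multi-class $M/G/1$ queue with speed $c>\rho$ under PS or LIFO. Its departure streams are independent Poisson processes. Its state at time $t$, including the remaining job sizes, is independent of the departures up to time $t$. Its queue lengths satisfy $G(z)=(c-\rho)/(c-\rho(z))$ whenever $\rho(z)<c$.*

We also need to connect queues in series. Suppose upstream queues produce stationary independent Poisson streams. We attach a policy to these streams by sampling its processes from their conditional law given the arrival times, independently of everything else. The joint system is stationary. By causality, the conditional law of the new queue's history up to time $t$ depends only on its input up to time $t$. Hence the joint system is also causal.

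## 4 First problem: Characterizing Poisson departures

Burke's theorem has two conclusions: departures are Poisson, and their past is independent of the current queue length. The next theorem shows that the first conclusion forces the second.

**Theorem 1 (Proof in Section 8.1)** *If a light-tailed policy is Poisson-preserving, then $Q(t)$ is independent of $\mathcal G_t$. Conversely, every policy under which $Q(t)$ is independent of $\mathcal G_t$ is Poisson-preserving.*

The second statement is the classical direction. The proof uses only (1), stationarity and causality. It therefore applies to any system that conserves jobs, including multi-server queues and entire networks.

In a *feed-forward network*, the queues are numbered and each class follows a fixed route that visits queues in increasing order. External arrivals are independent Poisson streams. Given its class, the sizes of a job at different queues are independent.

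**Corollary 1 (Proof in Section 8.2)** *Suppose each queue of a feed-forward network runs a light-tailed Poisson-preserving policy, connected as in Section 3. Then each queue has the same law as in isolation, and the queue-length vectors of different queues at a fixed time are independent.*

End-to-end average delays are then sums of single-queue delays. It remains to find which single-queue delays are available.

## 5 Second problem: Work-conserving policies

A policy is *work conserving* if $b(t)=1$ whenever $U(t)>0$, and $Q(t)=0$ whenever $U(t)=0$.

**Theorem 2 (Proof in Section 8.3)** *Every work-conserving Poisson-preserving policy satisfies*
$$\mathbb P(Q(t)=x)=(1-\rho)\,\frac{(x_1+\dots+x_N)!}{x_1!\cdots x_N!}\prod_n\rho_n^{x_n},\qquad \bar W_n=\frac{\mathbb E[S_n]}{1-\rho}. \tag{5}$$

The theorem assumes neither a light-tailed policy nor any moment of the job sizes beyond the first. It has three immediate consequences.

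1. At most one point of the delay region used in [12] can be achieved by a work-conserving policy with Poisson departures.
2. We may merge all classes into one, while the scheduler continues to see them. Thus a work-conserving policy whose overall average delay differs from that of PS cannot have even a Poisson *aggregate* departure process.
3. We may define the classes to be ranges of job sizes. Under work conservation, independent Poisson departures of these classes force the average delay of each range to be proportional to its mean size.

## 6 Third problem: Quasi-reversible policies

We now allow the server to idle and to hold finished jobs.

**Definition 2** A policy with $\mathbb E[U(0)]<\infty$ is *weakly quasi-reversible* if $Q(t)$ is independent of $\mathcal G_t$ and
$$\mathbb E[U(t)\mid Q(t),\mathcal G_t]=\mathbb E[U(t)\mid Q(t)].$$

Such a policy is Poisson-preserving by Theorem 1. The definition covers every queue with finite mean unfinished work that is quasi-reversible in the sense of [10] and whose state includes the remaining job sizes.

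**Theorem 3 (Proof in Section 8.4)** *Suppose $\mathbb E[S_n^2]<\infty$ for all $n$. Under a weakly quasi-reversible policy, $Q(t)$ is distributed as the sum of a vector with law (5) and an independent nonnegative vector. The delay region of these policies is exactly*
$$\big\{(\bar W_n)_{n=1}^N:\ \bar W_n\ge\mathbb E[S_n]/(1-\rho)\ \text{ for all } n\big\}.$$

As an example, suppose sizes are exponential and unobserved, and jobs leave when their service ends. By memorylessness, $\mathbb E[U(t)\mid Q(t),\mathcal G_t]=\sum_nQ_n(t)\mathbb E[S_n]$. Theorems 1 and 3 then show that no light-tailed Poisson-preserving policy improves on PS for any class.

## 7 Fourth problem: The price of priority

Theorem 1 forces the queue lengths to be independent of past departures. It does not force the same for the unfinished work, and this leaves room for priority.

Fix $\gamma\in(0,1)$. Throughout this section we assume
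$$N\ge2,\qquad \rho_n\ge\gamma,\qquad \gamma\le S_n\le1\quad\text{for all } n. \tag{6}$$
These conditions give $N\le1/\gamma$, $\lambda_n\ge\gamma$ and $\sum_n\lambda_n\le1/\gamma$. The letter $C$ denotes positive constants that depend only on $\gamma$.

**Theorem 4 (Proof in Section 8.5)** *Under (6), every light-tailed Poisson-preserving policy satisfies*
$$\Big(\min_n\bar W_n\Big)\Big(\max_n\bar W_n\Big)\ge\frac1{C(1-\rho)^2}. \tag{7}$$

In particular, if one class has bounded average delay as $\rho\to1$, then another has delay at least of order $(1-\rho)^{-2}$. Without the constraint on departures, order $(1-\rho)^{-1}$ suffices.

### 7.1 The control policy

We now attain (7) when every class $n$ job has the same size $s_n$. Class $N$ is the class that is slowed down.

The building block is a virtual queue that we call a *record gate*. It handles jobs of one size $s$. Its parameters are a speed $c$, a window $h>0$ and an integer $K\ge1$, and it keeps a counter $J\in\{0,\dots,K\}$.

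- While $J=0$, the gate is a LIFO queue with speed $c$.
- While $J\ge1$, the gate is empty and each arriving job leaves at once.
- A departure from the gate at time $t$ is a *record* if, for every $u\in[t-h,t)$, the total size of its departures in $(u,t]$ exceeds $c(t-u)$. After each record that leaves the gate empty, $J$ increases by one modulo $K+1$.

The policy has one control parameter, a real number $\Theta\ge1/\epsilon$. Let $I$ be the largest integer with $2^I\epsilon/4\le\gamma+\epsilon$. For $0\le i\le I$, define
$$\eta_i=\frac{2^{I-i}\epsilon}{4N},\qquad K_i=\lceil2^{i-I}\Theta\rceil .$$
Also define
$$B=3\sum_{i=1}^IK_i,\qquad r=\rho_N+\frac\epsilon2,\qquad \Delta=\frac{NB}{r}.$$
Let $V_n(t)$ be the cumulative class $n$ work that has arrived by time $t$, normalized by $V_n(0)=0$. For $n<N$, let
$$g_n(u)=\min\{(\rho_n+\eta_0)u,\ (\rho_n+2\eta_I)u+B\}.$$

**Poisson Priority Policy (PoisPrio):**

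- For each class $n<N$, feed a copy of its arrivals through a virtual LIFO queue with speed $\rho_n+\eta_0$, and then through record gates $1,\dots,I$ in series. Gate $i$ has speed $\rho_n+\eta_i$, window $K_i/\eta_i$ and integer $K_i$.
- Feed a copy of the class $N$ arrivals through a virtual LIFO queue with speed $r$, followed by a constant delay $\Delta$.
- Serve the real jobs of each class in FIFO order. Give class $n<N$ the cumulative service
$$Y_n(t)=\inf_{a\le t}\{V_n(a)+g_n(t-a)\}, \tag{8}$$
and offer all remaining capacity to class $N$.
- Whenever a copy leaves the virtual system of class $n$, release the oldest real class $n$ job.

The virtual systems are stationary and independent across classes. The number of real jobs present in each class equals the number of copies present.

**Theorem 5 (Proof in Section 8.6)** *Assume (6) and deterministic sizes in each class. For every $\Theta\ge1/(1-\rho)$, the PoisPrio policy respects the server capacity and releases only finished jobs. It is light-tailed and Poisson-preserving, and*
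$$\bar W_n\le C\Big(1+\frac1{\Theta(1-\rho)^2}\Big)\quad(n<N),\qquad \bar W_N\le C\Theta. \tag{9}$$

**Corollary 2** *Under the assumptions of Theorem 5, consider delay constraints $\bar W_n\le d_n$ and let*
$$\phi(d)=\min\Big\{\min_nd_n,\ \ (1-\rho)^2\Big(\min_nd_n\Big)\Big(\max_nd_n\Big)\Big\}.$$
*There is a constant $C_0$, depending only on $\gamma$, such that some light-tailed Poisson-preserving policy meets the constraints if $\phi(d)\ge C_0$, and none does if $\phi(d)<1/C_0$.*

*Proof (Corollary 2)* Necessity follows from (7) and $\bar W_n\ge\gamma$. For sufficiency, let $C\ge1$ be the constant in (9) and take $C_0\ge2C^2$. Number the classes so that $d_N$ is largest, and set $\Theta=d_N/C$. Since $\epsilon^2d_N^2\ge C_0$, we have $\Theta\ge1/\epsilon$. Then $\bar W_N\le d_N$. For $n<N$, each of the two terms in (9) is at most $\frac12\min_md_m$. □

Theorem 5 also covers finitely many sizes per class, known on arrival, if every class-size pair has load at least $\gamma$. We simply treat each pair as a class.

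The middle row of the table in Section 1 follows from (7) and from (9) with $\Theta=\sqrt{c_1/c_2}/\epsilon$. By Corollary 1, queues running PoisPrio can be combined into feed-forward networks with product-form queue lengths.

### 7.2 Construction of the PoisPrio policy

Class $N$ can be released on a schedule that ignores the other classes if their service obeys a deterministic bound on rate and burst size. An ordinary queue enforces such a bound, but it delays jobs by order $1/\epsilon$. A record gate enforces one while being empty most of the time. The next lemma shows that the gate preserves the Poisson property.

**Lemma 3** *Suppose a record gate has Poisson input of rate $\lambda$, with $\lambda s<c\le1$. It has a stationary causal version whose output is Poisson with rate $\lambda$. The number of jobs in it has a geometric tail and mean at most $1/(K(c-\lambda s)^2)$.*

*Proof (Lemma 3)* Let $q=\lambda s/c$. Let $\nu$ be the stationary law of the state of the LIFO queue, divided by $1-q$, so that the empty state has mass one. Put the measure $\nu$ on the gate states with $J=0$, and mass one on each state $J=1,\dots,K$. Normalize the result to a probability law $\mu$. The $K+1$ empty states then have equal mass under $\mu$.

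Start the gate from $\mu$, with an arbitrary fixed history of earlier departures. Let $\tau$ be the first departure time. We claim:

(a) $\tau$ is exponential with rate $\lambda$;

(b) given $\tau>t$, the state at time $t$ has law $\mu$;

(c) given $\tau$, the state just after $\tau$ has law $\mu$.

The counter does not change before $\tau$, so we may condition on it. If $J\ge1$, then $\tau$ is the first arrival time and the gate stays empty. If $J=0$, the gate is a stationary LIFO queue. By Lemma 2, its state keeps the stationary law given its past departures. This holds at fixed times, and extends to $\tau$ by approximating $\tau$ from above with discrete stopping times and using right-continuity. In both cases $\tau$ has the same exponential law. This proves (a) and (b), and proves (c) for the state before the counter is updated.

The earlier departures and $\tau$ determine whether the departure at $\tau$ is a record. If it is not, the update does nothing. If it is, the update permutes the $K+1$ empty states and fixes all other states. Either map preserves $\mu$, which proves (c).

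Applying (a)–(c) at successive departures shows that the output is Poisson, and that the state at each time has law $\mu$ independently of past departures. The state together with the departures in the last $h$ time units is a Markov process. We have shown that the product of $\mu$ and the Poisson law is invariant for it, which gives the stationary version.

Finally, the gate holds $j\ge1$ jobs with probability $q^j/(K+1/(1-q))$. The mean is therefore at most
$$\frac{q}{K(1-q)^2}=\frac{\lambda sc}{K(c-\lambda s)^2}\le\frac1{K(c-\lambda s)^2}.\qquad\square$$

Each gate halves the excess rate allowed by the preceding stage.

**Lemma 4** *Fix a class $n$. Consider a gate with speed $c=\rho_n+\eta$ and window $h=K/\eta$. Let $F(t)$ and $O(t)$ be its cumulative input and output work, so that $F(t)-O(t)$ is the total size of the jobs in the gate. Suppose that, for some constant $\beta$,*
$$F(t)\le V_n(a)+(\rho_n+4\eta)(t-a)+\beta\quad\text{for all } a\le t.$$
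*Then*
$$O(t)\le V_n(a)+(\rho_n+2\eta)(t-a)+\beta+3K\quad\text{for all } a\le t.$$

*Proof (Lemma 4)* Let $P(u)$ be $O(u)$ plus the virtual service already received at this gate by the jobs in it. Then $O\le P\le F$. Fix $a$ and define
$$y(u)=P(u)-V_n(a)-c(u-a).$$
For $u\in[a,a+h]$, the hypothesis gives $y(u)\le3\eta h+\beta=3K+\beta$. This proves the claim when $t\le a+h$.

Now let $t>a+h$. The function $y$ is nonincreasing except when a job passes through with $J\ge1$. At such a time $y$ jumps by $s_n\le1$, and $P=O$. Suppose the running maximum of $y$ from time $a$ increases at a time $u>a+h$. Then, for all $v\in[u-h,u)$,
$$O(u)-cu>P(v)-cv\ge O(v)-cv.$$
So the departure at $u$ is a record made with $J\ge1$.

Such records occur in runs of at most $K$. Two runs are separated by a complete LIFO busy period that ends with a record. This busy period is longer than $h$, because the work departing during a busy period equals $c$ times its length. Hence the number of records with $J\ge1$ in $(a+h,t]$ is at most
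$$K\Big(1+\frac{t-a-h}h\Big)=\eta(t-a).$$
It follows that $y(t)\le3K+\beta+\eta(t-a)$. Since $O\le P$, the claim follows. □

## 8 Proofs

### 8.1 Proof of Theorem 1

Suppose the policy is light-tailed and Poisson-preserving. For a multi-index $k\in\mathbb Z_+^N$, let
$$m_k(t)=\mathbb E\Big[\prod_nQ_n(t)^{k_n}\,\Big|\,\mathcal G_t\Big].$$
We show by induction on $\sum_nk_n$ that $m_k(t)$ is a deterministic constant. This is clear for $k=0$.

Put $z_n=e^{\theta_n}$, and let $p_j$ be the partial derivative of $L^D_t$ of order $j$ at $\theta=0$. Then $p_0=1$, and every $p_j$ is a polynomial in $D(0,t]$. Since departures are Poisson, $\mathbb E[L^D_t\mid\mathcal G_0]=1$ for all $\theta$. Therefore $\mathbb E[p_j\mid\mathcal G_0]=0$ for $j\ne0$.

Differentiate (4) to order $k$ at $\theta=0$. This is justified because $Q(t)+D(0,t]=Q(0)+A(0,t]$ has an exponential moment. As each $p_j$ is $\mathcal G_t$-measurable, we get
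$$m_k(0)=\sum_{j\le k}\binom kj\,\mathbb E\big[m_j(t)\,p_{k-j}\mid\mathcal G_0\big].$$
For $j\ne k$, $m_j(t)$ is constant by the induction hypothesis, so the corresponding term vanishes. Thus
$$m_k(0)=\mathbb E[m_k(t)\mid\mathcal G_0].$$
By stationarity, $m_k(0)$ and $m_k(t)$ have the same finite second moment. A projection that preserves the norm of a vector leaves it unchanged, so $m_k(t)=m_k(0)$ almost surely. Shifting time gives $m_k(0)=m_k(-t)$ for every $t>0$. Hence $m_k(0)$ is measurable with respect to the remote past of a Poisson process, and is constant by Kolmogorov's zero-one law. This completes the induction.

Conditioning on an event of $\mathcal G_0$ with positive probability therefore changes no moment of $Q(0)$. A law with an exponential moment is determined by its moments, so $Q(0)$ is independent of $\mathcal G_0$.

Conversely, suppose $Q(t)$ is independent of $\mathcal G_t$. For $z\in(0,1]^N$, equation (4) becomes $G(z)\,\mathbb E[L^D_t\mid\mathcal G_0]=G(z)$. Since $G(z)>0$,
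$$\mathbb E\big[z^{D(0,t]}\mid\mathcal G_0\big]=e^{t\sum_n\lambda_n(z_n-1)}.$$
By stationarity the same holds on every interval, so the departure streams are independent Poisson processes. □

### 8.2 Proof of Corollary 1

Fix $t$ and attach the queues in increasing order. After $j$ queues are attached, the *current stream* of a class is its output from the last of these queues on its route, or its external arrivals if it has visited none.

We maintain two properties. First, the current streams are independent Poisson processes. Second, the $j$ queue-length vectors at time $t$ and the histories of the current streams up to $t$ are mutually independent.

Queue $j+1$ receives some of the current streams, so it has the same law as in isolation. Its outputs are Poisson and independent of the streams it does not receive. This preserves the first property.

By causality, its history up to $t$ depends on the rest of the system only through its input up to $t$. That history is therefore independent of the earlier queue-length vectors and of the histories of the other streams. By Theorem 1, its own queue-length vector is independent of its past output. This preserves the second property. □

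### 8.3 Proof of Theorem 2

Under work conservation, $U$ is the ordinary $M/G/1$ workload process, and $Q(t)=0$ if and only if $U(t)=0$. Fix $z\in(0,\infty)^N$ with $\rho(z)<1$. Let $e_t(u)$ be the probability that the workload process with arrival rates $\lambda_nz_n$, started at $u$, is zero at time $t$. Then $e_t(u)\to1-\rho(z)$ for every $u$ [1]. The case $z=(1,\dots,1)$ shows that $\mathbb P(Q(0)=0)=1-\rho$.

Multiply (3) by the indicator of $\{Q(t)=0\}$ and take expectations:
$$\mathbb E\big[z^{Q(0)}e_t(U(0))\big]=\mathbb E\big[L^D_t\,;\,Q(t)=0\big]. \tag{10}$$
The right side is at most $\mathbb E[L^D_t]=1$. By Fatou's lemma, $G(z)(1-\rho(z))\le1$. Taking all $z_n$ equal and slightly larger than one shows that the policy is light-tailed.

Theorem 1 now applies, so the right side of (10) equals $\mathbb P(Q(t)=0)=1-\rho$. Letting $t\to\infty$ and using dominated convergence, we obtain
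$$G(z)=\frac{1-\rho}{1-\rho(z)}.$$
Expanding in powers of $z$ gives the distribution in (5). Differentiating gives $\mathbb E[Q_n(0)]=\rho_n/(1-\rho)$, and hence the delays. □

### 8.4 Proof of Theorem 3

Fix $z\in(0,1]^N$. Multiply (2), with $s=0$, by $z^{Q(0)}L^A_t$ and take expectations. By (3) and Definition 2, the left side is
$$\mathbb E\big[z^{Q(t)}L^D_tU(t)\big]=\mathbb E\big[z^{Q(0)}U(0)\big].$$
By the martingale property of $L^A$ and (3), the right side is
$$\mathbb E\big[z^{Q(0)}U(0)\big]+G(z)\rho(z)t-\int_0^t\mathbb E\big[z^{Q(u)}L^D_u\,b(u)\big]\,du.$$
Cancel the common term, divide by $t$ and let $t\downarrow0$. Since $\mathbb E|L^D_u-1|\to0$ as $u\downarrow0$, stationarity gives
$$G(z)\rho(z)=\mathbb E\big[z^{Q(0)}b(0)\big].$$
In particular $\mathbb E[b(0)]=\rho$, and
$$G(z)=\frac{1-\rho}{1-\rho(z)}\cdot\frac{\mathbb E\big[z^{Q(0)}(1-b(0))\big]}{1-\rho}.$$
The second factor is a probability generating function. This proves the decomposition and the lower bounds on delay.

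To attain a point of the stated region, use PS and then hold each finished class $n$ job for a constant time $h_n\ge0$. The state of the PS queue at time $t$ is independent of its past output. Its class $n$ output in $(t-h_n,t]$ is independent of its earlier class $n$ output and of the other output streams. So $(Q(t),U(t))$ is independent of $\mathcal G_t$. The mean of $U$ is finite because the sizes have finite second moments. The delays are $\mathbb E[S_n]/(1-\rho)+h_n$. □

### 8.5 Proof of Theorem 4

Let $\bar Q_1=\mathbb E[Q_1(0)]$ and $\bar Q=\mathbb E|Q(0)|$. Since the numbering of the classes is arbitrary and $\sum_n\lambda_n\le1/\gamma$, it suffices to prove
$$\bar Q_1\bar Q\ge\frac1{C\epsilon^2}. \tag{11}$$
The idea is to raise the class 1 arrival rate until the server is slightly overloaded. We show that $Q_1$ must then become large, and that it can only do so slowly.

*Reductions.* Every job stays for at least its size, so $\bar Q\ge\bar Q_1\ge\gamma$. Also, $|Q|\ge U$, and $U$ is at least the workload of a work-conserving server. The Pollaczek–Khinchine formula gives
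$$\bar Q\ge\frac{\sum_n\lambda_n\mathbb E[S_n^2]}{2\epsilon}\ge\frac{\gamma^2}{2\epsilon}. \tag{12}$$
Put $k=1/\epsilon$. We may assume that $\epsilon$ is below a threshold depending only on $\gamma$, that $\bar Q\le\epsilon^{-2}$, and that $\bar Q_1\le k/2$. Otherwise (11) is immediate.

*Change of measure.* Let $z=(1+2\epsilon/\rho_1,1,\dots,1)$. Then
$$\rho(z)=1+\epsilon,\qquad \lambda_1z_1\le2/\gamma,\qquad z_1^{4k}\le\kappa,\quad\text{where }\kappa=e^{8/\gamma}.$$
Define the horizon $H=\lceil16\kappa\bar Q/\epsilon+16/\epsilon^2\rceil$. By (12),
$$H\le C\bar Q/\epsilon\le C/\epsilon^3. \tag{13}$$
Let $\mathbb M$ be the measure on $\mathcal F_H$ with density $z^{Q(0)}L^A_H$ with respect to $\mathbb P$. Its total mass may be infinite. By (3), its density on $\mathcal F_t$ is $z^{Q(t)}L^D_t$. Together with Theorem 1, this gives two properties for $0\le s\le t\le H$.

(F) Given $\mathcal F_s$, the arrivals in $(s,t]$ are Poisson with rates $\lambda_nz_n$, and have the original size distributions.

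(B) We have $\mathbb M(Q(t)=x)=z^x\,\mathbb P(Q(0)=x)$. Given $Q(t)$, the count $D_1(s,t]$ is Poisson with mean $\lambda_1z_1(t-s)$.

*Class 1 must grow.* Let $\Gamma=\{Q_1(0)\le k\}$. By Markov's inequality, $\mathbb M(\Gamma)\ge\mathbb P(\Gamma)\ge1/2$.

By (F), given $\mathcal F_0$, the work $V(0,H]$ has mean $(1+\epsilon)H$ and variance at most $2H$. By Chebyshev's inequality, it is at least $(1+\epsilon/2)H$ with conditional probability at least $1-8/(\epsilon^2H)\ge1/2$. In that event $|Q(H)|\ge U(H)\ge\epsilon H/2$. Thus
$$\mathbb M\big(\Gamma,\ |Q(H)|\ge\epsilon H/2\big)\ge\tfrac14 .$$
On the other hand, (B) and Markov's inequality give
$$\mathbb M\big(Q_1(H)\le4k,\ |Q(H)|\ge\epsilon H/2\big)\le\frac{2\kappa\bar Q}{\epsilon H}\le\tfrac18 .$$
Write $x_i=Q_1(i)$ for integer times $i$. Subtracting the last two bounds yields
$$\mathbb M(x_0\le k,\ x_H>4k)\ge\tfrac18. \tag{14}$$

*Class 1 grows slowly.* Let $\mathcal Z=(k,4k]$. By (B), the mass $p=\mathbb M(x_i\in\mathcal Z)$ does not depend on $i$, and
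$$p\le\kappa\bar Q_1/k. \tag{15}$$
We cover the event in (14) by three events.

The first event is that $x_i\le4k$ and $x_{i+1}-x_i>k$ for some $i<H$. By (F) and (B), its mass is at most $H\kappa$ times the probability that a Poisson variable of mean $2/\gamma$ exceeds $k$. By (13), this is at most $1/16$ for small $\epsilon$.

Suppose the event in (14) occurs and the first event does not. Let $v+1$ be the first index with $x_{v+1}>4k$, and let $u-1$ be the last earlier index with $x_{u-1}\le k$. Then $x_u\le2k$, $x_v>3k$, and $x_u,\dots,x_v\in\mathcal Z$.

The second event is that $v-u\ge k^2$. At least $k^2$ of the values $x_i$ then lie in $\mathcal Z$. By Markov's inequality, this event has mass at most $(H+1)p/k^2$.

The third event is that $v-u<k^2$. Partition $[u,v]$ into dyadic intervals $[m2^j,(m+1)2^j]$ with $j\ge0$, using at most two of each length. All these lengths satisfy $2^j<k^2$. Define
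$$\alpha_j=\frac k{25}\Big(\frac{2^j}{k^2}\Big)^{1/8}.$$
Then
$$2\sum_{j:\,2^j<k^2}\alpha_j\le\frac{2k}{25(1-2^{-1/8})}<k<x_v-x_u .$$
So one of these intervals $[s,t]$, of length $2^j$, has $x_s,x_t\in\mathcal Z$ and $x_t-x_s\ge\alpha_j$.

For a fixed interval $[s,t]$ of length $2^j$, put $\ell=\lambda_1z_12^j$. By (1),
$$x_t-x_s=(A_1(s,t]-\ell)-(D_1(s,t]-\ell).$$
The mass of the event $\{x_s,x_t\in\mathcal Z,\ x_t-x_s\ge\alpha_j\}$ is therefore at most
$$\mathbb M\big(x_s\in\mathcal Z,\ |A_1(s,t]-\ell|\ge\alpha_j/2\big)+\mathbb M\big(x_t\in\mathcal Z,\ |D_1(s,t]-\ell|\ge\alpha_j/2\big).$$
Apply (F) to the first term and (B) to the second. A Poisson variable with mean $\ell$ has fourth central moment $3\ell^2+\ell\le C4^j$, so the sum is at most $Cp\,4^j/\alpha_j^4$. There are at most $H/2^j$ dyadic intervals of length $2^j$ in $[0,H]$. Hence the third event has mass at most
$$\sum_{j:\,2^j<k^2}\frac H{2^j}\cdot\frac{Cp\,4^j}{k^3\,2^{j/2}}\le\frac{CHp}{k^2}.$$

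Combining the three bounds with (13)–(15), we obtain
$$\frac1{16}\le\frac{CHp}{k^2}\le C\epsilon^2\bar Q_1\bar Q,$$
which is (11). □

### 8.6 Proof of Theorem 5

*Capacity.* Each $g_n$ is increasing and concave with $g_n(0)=0$, and so is subadditive. It follows from (8) that $Y_n\le V_n$ and
$$0\le Y_n(t)-Y_n(a)\le g_n(t-a)\qquad(a\le t).$$
Thus (8) is a valid causal service schedule, with rate at most $\rho_n+\eta_0$. Since $N\eta_0\le\gamma+\epsilon$, the classes $n<N$ together use rate at most $\rho-\rho_N+\gamma+\epsilon\le1$.

Let $R(a,t]$ be the capacity they leave unused in $(a,t]$. Since $2N\eta_I=\epsilon/2$,
$$R(a,t]\ge\max\{0,\ r(t-a)-NB\}=r\,(t-a-\Delta)^+. \tag{16}$$
Class $N$ receives the cumulative service $Y_N(t)=\inf_{a\le t}\{V_N(a)+R(a,t]\}$.

*Released jobs are finished.* Let $O_n(t)=V_n(t)-s_nQ_n(t)$ be the cumulative work that has left the virtual system of class $n$. Real jobs of a class have equal sizes, and are served and released in FIFO order. It therefore suffices to show that $O_n\le Y_n$.

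For a queue with speed $c$ and input $V_n$, the output work by time $t$ is at most $V_n(a)+c(t-a)$ for every $a\le t$. For $n<N$, the first virtual queue thus gives
$$O_n(t)\le V_n(a)+(\rho_n+\eta_0)(t-a).$$
The output of that queue also satisfies the hypothesis of Lemma 4 for gate 1, with $\beta=0$. Since $\eta_{i-1}=2\eta_i$, the conclusion of Lemma 4 for one gate is its hypothesis for the next. After all $I$ gates,
$$O_n(t)\le V_n(a)+(\rho_n+2\eta_I)(t-a)+B.$$
The two bounds together give $O_n(t)\le V_n(a)+g_n(t-a)$ for all $a\le t$. Hence $O_n\le Y_n$.

For class $N$, the virtual queue and the constant delay give
$$O_N(t)\le V_N(a)+r\,(t-a-\Delta)^+\qquad(a\le t).$$
By (16), $O_N\le Y_N$.

*Poisson departures.* Each virtual stage maps a Poisson stream to a Poisson stream, by Lemmas 2 and 3, and so does a constant delay. Connect the stages as in Section 3, independently for different classes. The resulting policy is stationary, causal and Poisson-preserving. Each $Q_n(t)$ is a finite sum of variables with geometric or Poisson tails, so the policy is light-tailed.

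*Delays.* The choice of $I$ gives $\eta_0>\gamma/(2N)$. For $n<N$, Lemmas 2 and 3 give
$$\mathbb E[Q_n(0)]\le\frac1{\eta_0}+\sum_{i=1}^I\frac1{K_i\eta_i^2}\le\frac{2N}\gamma+\frac{16N^2}{\Theta\epsilon^2}\sum_{i=1}^I2^{i-I}\le\frac{2N}\gamma+\frac{32N^2}{\Theta\epsilon^2}.$$
Dividing by $\lambda_n\ge\gamma$ and using $N\le1/\gamma$ proves the first bound in (9).

Finally, $I\le2^I\le4/\epsilon\le4\Theta$, so $B\le3(2\Theta+I)\le18\Theta$. Therefore
$$\bar W_N=\frac{2s_N}\epsilon+\Delta\le2\Theta+\frac{18N\Theta}\gamma\le C\Theta.\qquad\square$$

## 9 Concluding remarks

We have added Poisson departures as a side constraint to delay optimization in a multi-class $M/G/1$ queue. Under work conservation, only the delays of processor sharing remain. Under weak quasi-reversibility, no class can improve on them. Among light-tailed policies, with deterministic sizes satisfying (6), a class can be favored, and the price is determined up to constant factors by (7) and (9).

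Several questions remain open. We do not know whether the light-tail assumption can be removed from Theorems 1 and 4. The matching policy needs known sizes from a finite set, and Corollary 1 does not cover networks with feedback. The PoisPrio policy is also analyzed only in stationarity. Its counters change rarely when $\Theta$ is large, so time averages may converge slowly. Finding a policy with the same tradeoff and fast convergence is a natural next problem.
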